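# Lexicographic Merging in Possibilistic Logic by Summation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Du, Liu and Bell merge possibilistic knowledge bases by comparing sorted vectors of possibility degrees. Their main result states that this operator satisfies ten postulates, (P1)-(P10). We give a short, self-contained proof of what is true in that statement, by replacing sorted vectors with sums. The operator satisfies (P1)-(P8). It satisfies the fairness postulate (P9) if the formulas in a conflict are labelled by their source, and it satisfies (P9) as printed for bases that share no weighted formula of weight below 1. The full statement is false: the operator violates both the unrestricted (P9) and (P10). Moreover, with two propositional symbols and the weights 1/2 and 1 available, no operator satisfies all ten printed postulates. Sorting in the opposite direction gives an operator that satisfies all ten, with (P9) in its labelled form.

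## 1 Introduction

Belief merging asks how to obtain one consistent view from sources that contradict each other. In propositional logic, merging operators are usually judged by the postulates of Konieczny and Pino Pérez [7]. Possibilistic logic [4] lets each source grade its formulas by certainty, and the postulates must then be adapted to these grades [2, 3].

Qi, Du, Liu and Bell [11] proposed an operator $\Delta^{Lex}$ that takes possibilistic knowledge bases and an integrity constraint and returns a classical knowledge base. Their main result, Proposition 1 of [11], asserts that $\Delta^{Lex}$ satisfies postulates (P1)-(P10). No proof is printed there. For the related propositional operators, the usual proofs combine a representation theorem with lemmas on how the lexicographic order behaves when sorted lists are interleaved [7, 5].

In this paper, we use neither tool. One inequality turns the lexicographic comparison into a comparison of sums. Postulates (P1)-(P8) then become elementary facts about the maximum of a sum, and fairness follows by inspecting a single conflict.

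We do not prove Proposition 1 of [11] as printed, because it is false in two places.

- (P9) fails when a formula shared by the two bases is counted on both sides of a conflict. We prove it with each formula attributed to one source. Under this reading, the nine postulates announced in the abstract of [11] all hold.
- (P10) fails because the operator looks at the best satisfied source first. The same proof, with the direction of sorting reversed, gives an operator that also satisfies (P10).

Some amendment of the postulates is unavoidable, since we show that the ten printed ones contradict each other already for two symbols and two weights.

Section 2 fixes notation. Section 3 contains the proof and the counterexamples. Section 4 confirms that the complexity result of [11] and, for consistent constraints, its algorithm are unaffected. Section 5 discusses related work, and Section 6 concludes.

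## 2 Preliminaries on Possibilistic Logic

We work with finitely many propositional symbols, and write $Mod(\phi)$ for the set of models of $\phi$. A *possibilistic knowledge base* $B$ is a finite set of pairs $(\phi,a)$, where $\phi$ is a formula and $a\in(0,1]$ is its weight. Dropping the weights gives $B^*$, and $B$ is called consistent when $B^*$ is. The cuts $B_{\ge a}$ and $B_{>a}$ consist of the formulas with weight at least $a$ and greater than $a$, respectively. A *profile* $\mathcal E$ is a finite nonempty multi-set of bases, and $\sqcup$ is multi-set union.

The *possibility degree* $\pi_B(\omega)$ of an interpretation $\omega$ is 1 minus the largest weight of a formula of $B$ that $\omega$ falsifies. It is 1 if there is no such formula. Hence, for $a\in[0,1]$,

$$\omega\models B_{>a}\iff \pi_B(\omega)\ge 1-a. \tag{1}$$

In particular, $\omega\models B^*$ iff $\pi_B(\omega)=1$.

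We write $B\equiv_s B'$ if $B_{\ge a}\equiv B'_{\ge a}$ for all $a\in(0,1]$. Since $\omega\models B_{\ge a}$ iff $\pi_B(\omega)>1-a$, such bases have the same possibility degrees. For profiles, $\equiv_s$ means that the bases can be matched bijectively into equivalent pairs.

The *inconsistency degree* $Inc(B)$ is the least $a\in[0,1]$ for which $B_{>a}$ is consistent. For $\mathcal E=\{B_1,\dots,B_n\}$ we put $Inc_\mu(\mathcal E)=Inc(B_1\cup\dots\cup B_n\cup\{(\mu,1)\})$. Finally, $B\vdash_\pi(\phi,a)$ means that $B_{\ge a}$ is consistent and entails $\phi$, while no cut $B_{\ge b}$ with $b>a$ entails $\phi$.

## 3 Lexicographic Merging by Summation

### 3.1 Definition

We recall the operator of [11], together with its mirror image.

**Definition 1** *Let $\mathcal E=\{B_1,\dots,B_n\}$, and associate with each $\omega$ the vector $(\pi_{B_1}(\omega),\dots,\pi_{B_n}(\omega))$. The models of $\Delta^{Lex}_\mu(\mathcal E)$ are those models of $\mu$ whose vector, sorted in descending order, is lexicographically greatest among the models of $\mu$. The operator $\Delta^{Asc}$ is defined in the same way with ascending order.*

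**Definition 2** *Let $f:[0,1]\to\mathbb R$ be strictly increasing. The models of $\Delta^f_\mu(\mathcal E)$ are the interpretations that maximize, over $Mod(\mu)$, the score*

$$S_{\mathcal E}(\omega)=\sum_{B\in\mathcal E}f(\pi_B(\omega)).$$

On any given profile, both lexicographic operators are of this additive kind. The device is classical (see Section 5).

**Lemma 1** *Fix $\mathcal E$. For all sufficiently large $M$ and all $\mu$, we have $\Delta^{Lex}_\mu(\mathcal E)\equiv\Delta^f_\mu(\mathcal E)$ with $f(x)=M^x$, and $\Delta^{Asc}_\mu(\mathcal E)\equiv\Delta^f_\mu(\mathcal E)$ with $f(x)=-M^{-x}$.*

*Proof.* Suppose two descending vectors of length $n$ first differ at position $j$, where $a_j<b_j$. For large $M$,

$$\sum_{i\ge j}M^{a_i}\le nM^{a_j}<M^{b_j}\le\sum_{i\ge j}M^{b_i}.$$

The earlier terms agree, so the greater vector has the greater sum. Equal sorted vectors have equal sums. There are finitely many pairs of interpretations, so every large enough $M$ works for all of them. For $\Delta^{Asc}$, apply this to the negated vectors: negation turns ascending order into descending order and reverses the comparison. ∎

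### 3.2 Logical properties

The first eight postulates of [11] are as follows. Here $\bigwedge\mathcal E$ is the conjunction of all formulas in the bases of $\mathcal E$.

**(P1)** $\Delta_\mu(\mathcal E)\vdash\mu$.

**(P2)** $\Delta_\mu(\mathcal E)$ is consistent whenever $\mu$ is.

**(P3)** $\Delta_\mu(\mathcal E)\equiv\bigwedge\mathcal E\wedge\mu$ whenever the right side is consistent.

**(P4)** $\Delta_{\mu_1}(\mathcal E_1)\equiv\Delta_{\mu_2}(\mathcal E_2)$ whenever $\mathcal E_1\equiv_s\mathcal E_2$ and $\mu_1\equiv\mu_2$.

**(P5)** $\Delta_\mu(\mathcal E_1)\wedge\Delta_\mu(\mathcal E_2)\vdash\Delta_\mu(\mathcal E_1\sqcup\mathcal E_2)$.

**(P6)** The converse of (P5) holds whenever the left side of (P5) is consistent.

**(P7)** $\Delta_{\mu_1}(\mathcal E)\wedge\mu_2\vdash\Delta_{\mu_1\wedge\mu_2}(\mathcal E)$.

**(P8)** The converse of (P7) holds whenever the left side of (P7) is consistent.

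For a set $C$ of weighted formulas, let $\deg C$ be its least weight, with $\deg\emptyset=1$. A *conflict set* of $B_1,B_2$ w.r.t. $\mu$ is a minimal $C\subseteq B_1\cup B_2$ such that $C^*\cup\{\mu\}$ is inconsistent. The two bases are *equally prioritized* w.r.t. $\mu$ if $\deg(C\cap B_1)=\deg(C\cap B_2)$ for every conflict set $C$. The last two postulates of [11] are:

**(P9)** Suppose $B_1$ and $B_2$ are consistent and equally prioritized w.r.t. $\mu$, and $B_i\vdash_\pi(\mu,a)$ for $i=1,2$. Then $\Delta_\mu(\{B_1,B_2\})$ is consistent with both of $B_1^*,B_2^*$ or with neither.

**(P10)** $\Delta_\mu(\mathcal E)\vdash\phi$ whenever $(\phi,a)$ belongs to a base of $\mathcal E$ and $a>Inc_\mu(\mathcal E)$.

The conclusion of (P10) is written $\Delta_\mu(\mathcal E)\vdash(\phi,a)$ in [11]. We omit the weight because the merged base is classical.

The union $B_1\cup B_2$ forgets which source supplied a shared formula. Taking the disjoint union instead leads to the following notion.

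**Definition 3** *A labelled conflict w.r.t. $\mu$ is a pair $(C_1,C_2)$ with $C_i\subseteq B_i$, minimal under componentwise inclusion, such that $C_1^*\cup C_2^*\cup\{\mu\}$ is inconsistent.*

**(P9′)** Suppose each of $B_1^*,B_2^*$ is consistent with $\mu$, and $\deg C_1=\deg C_2$ for every labelled conflict w.r.t. $\mu$. Then $\Delta_\mu(\{B_1,B_2\})$ is consistent with both of $B_1^*,B_2^*$ or with neither.

Postulate (P9′) implies (P9) for all pairs of bases whose common elements, if any, have weight 1. Indeed, the hypotheses of (P9) make each $B_i^*$ consistent with $\mu$. Also, if $(C_1,C_2)$ is a labelled conflict, then $C=C_1\cup C_2$ is a conflict set. The set $C\cap B_i$ differs from $C_i$ only by common elements, so $\deg C_i=\deg(C\cap B_i)$.

We verify the postulates for sums first.

**Proposition 1** *For every strictly increasing $f$, the operator $\Delta^f$ satisfies (P1)-(P8) and (P9′).*

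*Proof.* (P1) and (P2) hold because we maximize over the finite set $Mod(\mu)$. (P4) holds because equivalent profiles have the same score.

(P3): If $\mathcal E$ has $n$ bases, then $S_{\mathcal E}(\omega)\le nf(1)$, with equality exactly when $\omega\models\bigwedge\mathcal E$.

(P5), (P6): We have $S_{\mathcal E_1\sqcup\mathcal E_2}=S_{\mathcal E_1}+S_{\mathcal E_2}$. If the two summands have a common maximizer on $Mod(\mu)$, the maximizers of the sum are exactly their common maximizers. Otherwise there is nothing to prove.

(P7), (P8): If some maximizer on $Mod(\mu_1)$ satisfies $\mu_2$, restricting to $Mod(\mu_1\wedge\mu_2)$ leaves the maximum value unchanged. The new maximizers are then the old ones that satisfy $\mu_2$. Otherwise there is nothing to prove.

(P9′): Suppose a maximizer $\omega$ satisfies $B_1^*$, and write $\pi_{B_2}(\omega)=1-a$. By (1), $\omega$ satisfies $B_1^*\cup(B_2)_{>a}\cup\{\mu\}$. We claim that

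$$(B_1)_{>a}\cup B_2^*\cup\{\mu\}$$

is consistent too. If it is not, there is a labelled conflict $(C_1,C_2)$ in which all weights of $C_1$ exceed $a$. Since $B_2^*$ is consistent with $\mu$, the set $C_1$ is nonempty, so $\deg C_2=\deg C_1>a$. But then $\omega$ satisfies $C_1^*\cup C_2^*\cup\{\mu\}$, a contradiction.

By (1), a model of the displayed set has score at least $f(1-a)+f(1)$, which is the score of $\omega$. It is therefore a maximizer satisfying $B_2^*$. The converse is symmetric. ∎

The corrected form of the main result of [11] follows at once.

**Proposition 2** *Both $\Delta^{Lex}$ and $\Delta^{Asc}$ satisfy (P1)-(P8) and (P9′). In particular, they satisfy (P9) for bases with no common weighted formula of weight below 1. In addition, $\Delta^{Asc}$ satisfies (P10).*

*Proof.* An instance of (P1)-(P8) or (P9′) mentions at most three profiles. Choose $M$ in Lemma 1 large enough for all of them, and apply Proposition 1.

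For (P10), let $c=Inc_\mu(\mathcal E)$. If $c=1$ there is nothing to prove. Otherwise some model of $\mu$ satisfies every $(B_i)_{>c}$, so by (1) its least possibility degree is at least $1-c$. The operator $\Delta^{Asc}$ maximizes the least degree first, so the same bound holds for every model of its result. By (1), these models satisfy every $(B_i)_{>c}$. ∎

When all weights are 1, the restriction on (P9) is void. Thus no amendment is needed for propositional merging.

### 3.3 Why the printed statement fails

**Example 1** *($\Delta^{Lex}$ violates (P10).) Let $\mu=\top$, $B_1=\{(p,1)\}$ and $B_2=B_3=\{(\neg p,\frac12)\}$. The inconsistency degree is $\frac12$, so (P10) requires the result to entail $p$. The descending vector is $(1,\frac12,\frac12)$ when $p$ is true and $(1,1,0)$ when $p$ is false. Hence the result is $\neg p$.*

**Example 2** *($\Delta^{Lex}$ violates (P9).) Let $\mu=p\vee q$ and $\nu=\neg(p\wedge q)$, and put*

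$$A=\{(\nu,1),(p,\tfrac12)\},\qquad B=\{(p,\tfrac12),(q,\tfrac12)\}.$$

*Both bases are consistent, and both entail $(\mu,\frac12)$ in the sense of $\vdash_\pi$. The only conflict set is the whole three-element set $A\cup B$, which has degree $\frac12$ on each side. So the hypotheses of (P9) hold. The possibility degrees are:*

| model of $\mu$ | $\pi_A$ | $\pi_B$ |
|---|---|---|
| $p\wedge q$ | 0 | 1 |
| $p\wedge\neg q$ | 1 | 1/2 |
| $\neg p\wedge q$ | 1/2 | 1/2 |

*Both $\Delta^{Lex}$ and $\Delta^{Asc}$ return $p\wedge\neg q$, which is consistent with $A^*$ but not with $B^*$.*

In Example 2, the shared formula hides the labelled conflict $(\{(\nu,1)\},B)$, whose sides have degrees 1 and $\frac12$. The same example shows that changing the operator cannot rescue the printed list.

**Proposition 3** *If the language has at least two symbols and the weights $\frac12$ and $1$ are allowed, no merging operator satisfies (P1)-(P10).*

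*Proof.* Suppose $\Delta$ does, and take $\mu,\nu,A,B$ from Example 2. By (P1) and (P2), $\Delta_{\mu\wedge\nu}(\{B\})$ has a model $\omega$, which satisfies exactly one of $p,q$. We may assume it is $p$, since otherwise we replace $p$ by $q$ in the second element of $A$. Then $\omega\models A^*$. So $\omega\models\Delta_{\mu\wedge\nu}(\{A\})$ by (P3), and $\omega\models\Delta_{\mu\wedge\nu}(\{A,B\})$ by (P5).

Let $D=\Delta_\mu(\{A,B\})$. Since $Inc_\mu(\{A,B\})=\frac12$, (P10) gives $D\vdash\nu$. By (P2), $D\wedge\nu$ is then consistent, so (P8) gives $\omega\models D$. Thus $D$ is consistent with $A^*$, and by (P9) it is consistent with $B^*\equiv p\wedge q$. This contradicts $D\vdash\nu$. ∎

## 4 Computational Complexity and Syntactical Counterpart

Two further results of [11], its Propositions 2 and 4, are also stated there without proof. Neither depends on the postulates, and both have short direct proofs.

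**Proposition 4** *With rational weights given in the input, deciding whether $\Delta^{Lex}_\mu(\mathcal E)\vdash\psi$ is $\Delta_2^p$-complete.*

*Proof.* Whether some model of $\mu$ has a sorted vector with a given prefix is an NP question. Each entry has polynomially many possible values. So polynomially many queries either show that $\mu$ is inconsistent or find the optimal vector, entry by entry. One more query decides whether a model of $\mu\wedge\neg\psi$ has this vector.

For hardness we use Krentel's theorem [8]: it is $\Delta_2^p$-complete to decide whether a formula $\theta(x_1,\dots,x_n)$ is satisfiable with $x_n$ true in its lexicographically greatest model. Take a new symbol $q$, and set

$$\mu=\theta\wedge\neg q,\qquad B_i=\{(x_i,\tfrac{2i}{2n}),(q,\tfrac{2i-1}{2n})\}\quad(1\le i\le n).$$

On a model of $\mu$, the degree $\pi_{B_i}$ is $1-\frac{2i-1}{2n}$ if $x_i$ is true and $1-\frac{2i}{2n}$ otherwise. The vector is thus already descending, and $\Delta^{Lex}$ selects the lexicographically greatest model of $\theta$, if there is one. So the result entails $\neg x_n$ exactly on the negative instances. Since $\Delta_2^p$ is closed under complement, hardness follows. ∎

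Algorithm 1 of [11] keeps a set $\Phi$ of pairs $(\phi,F)$, where $F$ indexes the bases not yet processed. It starts from the single pair $(\mu,\{1,\dots,n\})$, and each round does the following.

1. Let $t$ be the least value of $Inc(B_j\cup\{(\phi,1)\})$ over $(\phi,F)\in\Phi$ and $j\in F$.
2. Consider all choices of $(\phi,F)\in\Phi$ and $J\subseteq F$ for which $\phi_J=\phi\wedge\bigwedge_{j\in J}(B_j)_{>t}$ is consistent. Replace $\Phi$ by the pairs $(\phi_J,F\setminus J)$ for which $|J|$ is largest over all these choices.

When no bases remain, it returns the disjunction of the formulas in $\Phi$. The pseudocode in [11] also restricts attention to the pairs and indices that attain $t$. This changes nothing, because every $j$ in an admissible $J$ attains $t$.

**Proposition 5** *If $\mu$ is consistent, the algorithm terminates with a formula equivalent to $\Delta^{Lex}_\mu(\mathcal E)$.*

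*Proof.* Let $W_k$ be the set of models of $\mu$ whose descending vectors have the greatest prefix of length $k$. We show that, at the start and after each round, the following hold for some $k$:

- the formulas of $\Phi$ are consistent, and their models together form $W_k$;
- for $(\phi,F)\in\Phi$ and $\omega\models\phi$, the degrees $\pi_{B_j}(\omega)$ with $j\notin F$ are the first $k$ entries of the sorted vector of $\omega$.

Initially this holds with $k=0$. Suppose it holds with $k<n$. By (1),

$$Inc(B_j\cup\{(\phi,1)\})=1-\max_{\omega\models\phi}\pi_{B_j}(\omega).$$

So $v=1-t$ is the greatest $(k+1)$-st entry occurring in $W_k$. For $\omega\models\phi$ and $j\in F$, it follows that $\omega\models(B_j)_{>t}$ iff $\pi_{B_j}(\omega)=v$. The largest $|J|$ is therefore the largest number $m\ge1$ of copies of $v$ that a member of $W_k$ has after position $k$. Step 2 keeps exactly the members with $m$ such copies, and marks the corresponding bases as processed. These members form $W_{k+m}$, so the invariant is preserved. The loop ends with $k=n$, and $W_n=Mod(\Delta^{Lex}_\mu(\mathcal E))$. ∎

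## 5 Related Work

The operator $\Delta^{Lex}$, the postulates (P1)-(P10) and the algorithm are due to Qi, Du, Liu and Bell [11]. Their work builds on the postulates of [7] and on the postulate-based analysis of possibilistic merging by Benferhat, Dubois, Kaci and Prade [2] and by Benferhat and Kaci [3].

The closest earlier proofs concern propositional operators. If $1-\pi_B(\omega)$ is read as a distance, $\Delta^{Lex}$ uses the Gmin aggregation of Everaere, Konieczny and Marquis [5], and $\Delta^{Asc}$ uses the GMax aggregation of Konieczny and Pino Pérez [7]. So $\Delta^{Asc}$ is not a new aggregation rule. In that setting, fairness comes from the symmetry of the distance between interpretations. Possibility degrees have no such symmetry, and the conflict argument in Proposition 1 takes its place.

The reasoning for (P1)-(P8) in Proposition 1 is the familiar one for merging by sums [9, 7]. Encoding a lexicographic order by a steeply weighted sum is also well known. It appears in social choice [10] and in valued constraint satisfaction [12], and the exponential form is studied by Abernethy, Schapire and Syed [1]. Distance-based merging operators are likewise known to reach $\Delta_2^p$-completeness [6].

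What we add is the use of these ideas to treat both operators in one elementary argument, the proof of (P9′), and the negative results of Section 3.3. We know of no earlier report of the latter.

## 6 Conclusion and Discussion

We have proved (P1)-(P8) and the labelled fairness postulate (P9′) for $\Delta^{Lex}$ from one inequality and one argument about conflicts. The remaining claims in Proposition 1 of [11], namely the unrestricted (P9) and (P10), are false for this operator. No operator satisfies both of them together with (P1)-(P8), once two symbols and the weights 1/2 and 1 are available.

The choice between the two lexicographic operators is a real one. The operator $\Delta^{Lex}$ first satisfies as many sources as possible, even at the price of a fully certain formula. The operator $\Delta^{Asc}$ always keeps the formulas above the inconsistency degree. It would be interesting to characterize all operators that satisfy (P1)-(P8), (P9′) and (P10).
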